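# A TRANSPOSE-FREE KRYLOV METHOD WITH A MINIMUM ERROR BOUND FOR ACCRETIVE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hermitian system $Ax=b$, SYMMLQ minimizes the Euclidean norm of the error over $A\mathcal K_k(A,b)$. The error minimizing methods known for general matrices need products with $A^*$. We show that the SYMMLQ bound can be reached without them when $A$ is nonsingular and $A+A^*$ is positive semi-definite. An explicit correction of the $k$th iterate of GMRES, or of the optimal Q-OR method, has an error no larger than that of any vector of $A\mathcal K_k(A,b)$. It needs no spectral information and no additional matrix-vector product or long dot product. No method that sees only $b,Ab,\dots,A^kb$ has such a bound, even up to a constant, for all nonsingular matrices or with $\mathcal K_{k+1}(A,b)$ in place of $A\mathcal K_k(A,b)$. For real data and the same class of matrices, we also prove that the error of uncorrected GMRES is at most $\sqrt2$ times the smallest error over a half-space of $A\mathcal K_k(A,b)$. Its relative error at step $2m-1$ is then at most $2\sqrt2$ times the worst-case relative residual at step $m$, and the index $2m-1$ cannot be lowered. All results are for exact arithmetic.

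**Key words.** linear systems, Krylov methods, Q-OR algorithm, GMRES, error norm, accretive matrices

**AMS subject classifications.** 65F10

## 1. Introduction.

Let $A$ be a nonsingular real or complex matrix of order $n$, let $b\neq0$, and let $x=A^{-1}b$. Started from zero, a Krylov method approximates $x$ by a vector of $\mathcal K_k=\mathcal K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. GMRES [19] selects the vector $x_k$ whose residual $r_k=b-Ax_k$ has the smallest Euclidean norm. Meurant [17] obtained the same iterates, when GMRES does not stagnate, from a quasi-orthogonal residual (Q-OR) method with a non-orthogonal basis. He writes the Krylov matrix as $K=VU$, where $V$ holds the basis, and optimizes the first row of $U^{-1}$. By [5], this row determines the residual norms.

These methods are optimal for the residual, whereas the quantity of interest is usually the error. The standard bound of the relative error by the relative residual loses a factor $\kappa(A)=\|A\|\,\|A^{-1}\|$. For Hermitian matrices there is a remedy. Fridman's method [11] and SYMMLQ [18] attain

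$$\delta_k=\min_{y\in A\mathcal K_k}\|x-y\|. \tag{1.1}$$

This is possible because the numbers $(A^jb)^*x=(A^{j-1}b)^*b$ can be computed without knowing $x$. In the positive definite case it is also known that the conjugate gradient error is bounded by the SYMMLQ error [9] and that the MINRES error decreases [10].

For a general matrix, the numbers $(A^jb)^*x$ are not determined by the Krylov vectors. Craig's method [3], USYMLQ [20], and GMERR [22] minimize the error over other spaces, which are generated with $A^*$. For GMRES there are estimates of the error norm [16]. The recent complexity results for transpose-free methods [1, 4] are stated for residuals and backward errors.

We call $A$ *accretive* if $A+A^*$ is positive semi-definite. Our main result is that, for every nonsingular accretive matrix, the vectors $b,Ab,\dots,A^kb$ determine an explicit $\hat x_k\in\mathcal K_{k+1}$ such that

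$$\|x-\hat x_k\|\le\delta_k. \tag{1.2}$$

Thus the minimizer in (1.1) is in general out of reach, but a vector at least as accurate can be computed. The constant is one, whatever the condition number and the departure from normality. The vector $\hat x_k$ is obtained from $x_k$ by a correction that is read from the *second* row of $U^{-1}$. We are not aware of an earlier transpose-free method with this property.

The proof controls the Hermitian part of a compression of $A^{-1}$ by its trace, a classical device for dissipative operators [12]. The derivative at zero of the residual polynomial appears along the way, as it does in the Hermitian theory of ill-posed problems [14]. To study sharpness we describe all the solutions that are consistent with the computed data. Hallman [13] used this idea for conjugate gradients and LSQR, and projection methods for monotone equations [21] localize the solution in a related way.

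Section 2 fixes the notation and defines $\hat x_k$. In Section 3 we prove (1.2) and examine which translates of $A\mathcal K_k$ admit the same guarantee. Section 4 gives error bounds for uncorrected GMRES and for other Q-OR methods. Section 5 describes the implementation, and the examples of Section 6 show the limits of the results.

## 2. Q-OR methods and the rows of $U^{-1}$.

Let $d=\dim\mathcal K_n$ and $\rho_k=\|r_k\|$. We have $\rho_k>0$ for $k<d$. For $k\ge d$ we have $x_k=x$, and we set $\hat x_k=x$. Unless stated otherwise, $k$ is fixed with $1\le k<d$, and we write

$$\mathcal K=\mathcal K_{k+1},\qquad \mathcal W=A\mathcal K_k,\qquad r=r_k,\qquad\rho=\rho_k .$$

Then $\mathcal K$ is the orthogonal sum of $\mathcal W$ and $\operatorname{span}\{r\}$. Let $P$ and $Q$ be the orthogonal projectors onto $\mathcal K$ and $\mathcal W$. Every $z\in\mathcal K$ has a unique expansion

$$z=c_0(z)\,b+c_1(z)\,Ab+\dots+c_k(z)\,A^kb .$$

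The space $\mathcal W$ is the kernel of $c_0$, and $c_0(b-Ay)=1$ for all $y\in\mathcal K_k$.

Let $V=[v_1\ \cdots\ v_{k+1}]$ have columns of unit norm, the first $j$ of which span $\mathcal K_j$ for each $j$. Then $[b\ Ab\ \cdots\ A^kb]=VU$ with $U$ upper triangular. The entries $\nu_{i,j}$ of $U^{-1}$ satisfy

$$\nu_{1,j}=c_0(v_j),\qquad \nu_{2,j}=c_1(v_j).$$

The Q-OR iterate $x_k^O$ is the vector of $\mathcal K_k$ whose residual is a multiple of $v_{k+1}$; see [6]. It exists when $\nu_{1,k+1}\ne0$, and its residual is $v_{k+1}/\nu_{1,k+1}$. The optimal basis of [17] consists of the normalized GMRES residuals, which were also used as a basis in [15]. For this basis $x_k^O=x_k$. We state our results for $x_k$, so that they remain valid when GMRES stagnates.

Let $g_0,g_1\in\mathcal K$ be the vectors such that $g_i^*z=c_i(z)$ for all $z\in\mathcal K$. They do not depend on the basis, and

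$$g_1=V(V^*V)^{-1}\begin{bmatrix}\nu_{2,1}&\cdots&\nu_{2,k+1}\end{bmatrix}^*. \tag{2.1}$$

The first identity below is a basis-free form of [17, Lemma 4.1].

**LEMMA 2.1.** *Let $\tau=c_0(x_k)$ and $g=Qg_1$. Then*

$$g_0=r/\rho^2,\qquad g=g_1+\bar\tau g_0,$$

*and $g^*w=c_1(w)$ for $w\in\mathcal W$. In particular, $g\ne0$.*

*Proof.* For $z\in\mathcal K$, the vector $z-c_0(z)r$ is in $\mathcal W$. Hence $r^*z=c_0(z)\rho^2$. Next, $g_1^*r=c_1(b-Ax_k)=-\tau$, so $g=g_1-(r^*g_1/\rho^2)r=g_1+\bar\tau g_0$. Finally, $g^*w=g_1^*w$ on $\mathcal W$, and $g^*Ab=1$. ∎

**DEFINITION 2.2.** *The corrected iterate is*

$$\hat x_k=x_k-\rho^2g_1=x_k+\bar\tau r-\rho^2g. \tag{2.2}$$

## 3. The minimum error bound.

### 3.1. Some technical results.

Let $B:\mathcal K\to\mathcal K$ be defined by $Bz=PA^{-1}z$, and set

$$S=\tfrac12(B+B^*),\qquad u=(I-P)x,\qquad \alpha=r^*x/\rho^2 .$$

These quantities cannot be computed at step $k$ and serve only in the analysis. From the orthogonal decomposition of $\mathcal K$,

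$$\delta_k^2=\rho^2|\alpha|^2+\|u\|^2 . \tag{3.1}$$

With $y=A^{-1}z$ we have $z^*Bz=\overline{y^*Ay}$. Therefore $S$ is positive semi-definite when $A$ is accretive.

**LEMMA 3.1.** *For every nonsingular $A$,*

$$\operatorname{tr}B=\alpha,\qquad Br=Px-x_k,\qquad B^*r=\rho^2g_1+\bar\alpha r,\qquad \operatorname{tr}B^2=\alpha^2+2g_1^*x .$$

*Proof.* Define $D:\mathcal K\to\mathcal K$ by $Db=0$ and $DA^jb=A^{j-1}b$ for $1\le j\le k$. Then $A^{-1}z=Dz+c_0(z)x$, and so

$$B=D+(Px)g_0^* .$$

The map $D$ is nilpotent, and $Dr=-x_k$. Moreover $c_0(Dz)=c_1(z)$, which means that $D^*g_0=g_1$. By Lemma 2.1, $g_0^*Px=\alpha$, $g_0^*r=1$, and $r=\rho^2g_0$. The first three identities follow by substitution. For the last one,

$$\operatorname{tr}B^2=\operatorname{tr}D^2+2g_0^*DPx+(g_0^*Px)^2=2g_1^*x+\alpha^2 .\qquad ∎$$

Let $S_0$ be the restriction of $QS$ to $\mathcal W$, and let $\lambda$ be its largest eigenvalue. Since $A^{-1}$ is known on $\mathcal W$, both are determined by $b,Ab,\dots,A^kb$.

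**LEMMA 3.2.** *Let $\beta=r^*Br/\rho^2$. Then $\alpha=\tau+\beta$, $\operatorname{tr}S_0=\operatorname{Re}\tau$, $QB^*r=\rho^2g$, and*

$$x=x_k-\rho^2g+2QSr+\beta r+u. \tag{3.2}$$

*If $A$ is accretive, then*

$$\operatorname{Re}\beta\ge0,\qquad 0\le\lambda\le\operatorname{Re}\tau,\qquad \|QSr\|^2\le\rho^2\lambda\operatorname{Re}\beta. \tag{3.3}$$

*Proof.* By Lemmas 2.1 and 3.1, $\beta=g_0^*(Px-x_k)=\alpha-\tau$. In an orthonormal basis of $\mathcal K$ that ends with $r/\rho$, we read $\operatorname{Re}\alpha=\operatorname{tr}S=\operatorname{tr}S_0+\operatorname{Re}\beta$. This gives $\operatorname{tr}S_0$.

Lemma 3.1 also yields $QB^*r=\rho^2g$, so that $QBr=2QSr-\rho^2g$. Inserting this into $x-x_k=Br+u=QBr+\beta r+u$ proves (3.2).

If $S$ is positive semi-definite, the first two claims of (3.3) are immediate. The third follows from the Cauchy-Schwarz inequality $|w^*Sr|^2\le(w^*Sw)(r^*Sr)$, applied to the unit vectors $w\in\mathcal W$. ∎

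### 3.2. The error of the corrected iterate.

**THEOREM 3.3.** *Let $A$ be nonsingular and accretive. Then, for every $b\neq0$ and every $k\ge1$,*

$$\|x-\hat x_k\|\le\min_{y\in A\mathcal K_k(A,b)}\|x-y\| .$$

*For an arbitrary nonsingular $A$ we have $\|x-\hat x_k\|\le\delta_k+2\mu\rho_k$, where $\mu$ is the sum of the absolute values of the negative eigenvalues of $\frac12(A^{-1}+A^{-*})$.*

*Proof.* We may assume $k<d$. By (2.2) and Lemma 3.1,

$$x-\hat x_k=u+(Px-x_k)+\rho^2g_1=u+(2S-\bar\alpha I)\,r. \tag{3.4}$$

The last two terms are orthogonal. The map $2S-\bar\alpha I$ is normal, with eigenvalues $2s-\bar\alpha$, where $s$ runs over the eigenvalues of $S$.

If $A$ is accretive, the numbers $s$ are nonnegative and their sum is $\operatorname{Re}\alpha$. Hence

$$|2s-\bar\alpha|^2=|\alpha|^2-4s(\operatorname{Re}\alpha-s)\le|\alpha|^2 .$$

Together with (3.1), this gives $\|x-\hat x_k\|^2\le\|u\|^2+\rho^2|\alpha|^2=\delta_k^2$.

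In the general case, Cauchy interlacing shows that the sum of the negative eigenvalues of $S$ is at least $-\mu$. Thus $-\mu\le s\le\operatorname{Re}\alpha+\mu$. It follows that $|2s-\operatorname{Re}\alpha|\le|\operatorname{Re}\alpha|+2\mu$, and so $|2s-\bar\alpha|\le|\alpha|+2\mu$. Therefore

$$\|x-\hat x_k\|^2\le\|u\|^2+\rho^2(|\alpha|+2\mu)^2\le(\delta_k+2\mu\rho)^2 .\qquad ∎$$

If $A$ is skew-Hermitian, then $S=0$ and $\bar\alpha=-\alpha$, and (3.4) gives $\hat x_k=Qx$. The corrected iterate is then the minimizer in (1.1). With $A=iM$ and $M$ Hermitian, we recover SYMMLQ.

Since $\delta_k\le\|x\|$, the error never increases from one cycle to the next when the method is restarted on an accretive matrix. Accretivity is also preserved when $A$ is replaced by $L^{-1}AL^{-*}$. With a positive definite split preconditioner $M=LL^*$, the theorem therefore holds in the $M$-norm for the preconditioned Krylov subspace.

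To turn the theorem into a convergence bound, we use the worst-case relative GMRES residual

$$\psi_m(A)=\max_{\|z\|=1}\ \min_{\deg p\le m,\ p(0)=1}\|p(A)z\| .$$

**COROLLARY 3.4.** *If $A$ is nonsingular and accretive, then $\|x-\hat x_{2m-1}\|\le2\psi_m(A)\|x\|$ for all $m\ge1$.*

*Proof.* Let $y_1=Aq_1(A)x$ be the orthogonal projection of $x$ onto $A\mathcal K_m(A,x)$. Let $y_2=Aq_2(A)y_1$ be that of $y_1$ onto $A\mathcal K_m(A,y_1)$. Here $q_1$ and $q_2$ have degree less than $m$. Then

$$y_2=A\,q_1(A)q_2(A)\,b\in A\mathcal K_{2m-1},\qquad \|x-y_2\|\le\psi_m\|x\|+\psi_m\|y_1\|\le2\psi_m\|x\|. \tag{3.5}$$

Theorem 3.3 completes the proof. ∎

Hence any bound on the relative GMRES residual that holds for all right-hand sides, such as that of [7], gives an error bound without the factor $\kappa(A)$.

### 3.3. What the Krylov vectors determine.

We say that $A'$ is *compatible* if it is nonsingular and accretive and $(A')^jb=A^jb$ for $j\le k$. The last condition means that $(A')^{-1}=A^{-1}$ on $\mathcal W$. For real data, all matrices, vectors, and scalars in this subsection are real. The quantities $x_k$, $r$, $\tau$, $g$, and $S_0$ are the same for all compatible matrices.

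**PROPOSITION 3.5.** *Let $A$ be accretive. The closure of the set of solutions $(A')^{-1}b$, with $A'$ compatible, is*

$$\mathcal P=\left\{x_k-\rho^2g+2\rho S_0^{1/2}\xi+\beta' r+u' \;:\; \xi\in\mathcal W,\ \operatorname{Re}\beta'\ge\|\xi\|^2,\ u'\perp\mathcal K\right\}.$$

*Proof.* Put $v=r/\rho$. With respect to $\mathcal W\oplus\operatorname{span}\{v\}$,

$$S=\begin{bmatrix}S_0&h\\ h^*&\operatorname{Re}\beta\end{bmatrix},\qquad h=QSv .$$

As $S$ is positive semi-definite, $h=S_0^{1/2}\xi$ for some $\xi$ with $\|\xi\|^2\le\operatorname{Re}\beta$. By (3.2), $x\in\mathcal P$. The same argument applies to every compatible matrix. The set $\mathcal P$ is closed because, along a convergent sequence, $\beta'$ and $u'$ converge and $\xi$ stays bounded.

Conversely, it is enough to realize the points with $\operatorname{Re}\beta'>\|\xi\|^2$. Define $G$ by $G=A^{-1}$ on $\mathcal W$ and

$$Gv=2S_0^{1/2}\xi-\rho g+\beta'v+u'/\rho,\qquad Gz=z-\frac{(u')^*z}{\rho}\,v\quad\text{for } z\perp\mathcal K .$$

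For $w\in\mathcal W$ we have $Gw\in\mathcal K$ and, by Lemma 3.2, $v^*Gw=\rho g^*w$. For $y=w+\zeta v+z$, expansion therefore gives

$$\operatorname{Re}y^*Gy=\|S_0^{1/2}w+\zeta\xi\|^2+|\zeta|^2(\operatorname{Re}\beta'-\|\xi\|^2)+\|z\|^2\ge0 .$$

If $Gy=0$, then $\zeta=0$ and $z=0$, and hence $w=0$. So $A'=G^{-1}$ exists and is compatible. Its solution $Gb=G(Ax_k+r)=x_k+\rho Gv$ is the prescribed point. ∎

For real data with $k=1$ and $\tau>0$, the set $\mathcal P\cap\mathcal K$ is the convex region bounded by a parabola. Its directrix is $\mathcal W$ and its focus is $\hat x_1$, which explains the constant one in Theorem 3.3.

The space $\mathcal K$ is the union of the translates $\sigma b+\mathcal W$. The next theorem tells which of them can take the place of $\mathcal W$.

**THEOREM 3.6.** *Let $A$ be accretive, let $1\le k<d$, and assume $\lambda>0$. For a scalar $\sigma$, there is a vector $y$ such that*

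$$\|x'-y\|\le\operatorname{dist}(x',\sigma b+\mathcal W)\quad\text{for all } x'=(A')^{-1}b \text{ with } A' \text{ compatible} \tag{3.6}$$

*if and only if $\operatorname{Re}\sigma\le\operatorname{Re}\tau-\lambda$. In that case $y=\hat x_k-\bar\sigma r$ satisfies (3.6). If $\operatorname{Re}\sigma=\operatorname{Re}\tau-\lambda$, no other vector does.*

*Proof.* By continuity, (3.6) is equivalent to the same inequality on $\mathcal P$. Put $\omega=\tau-\sigma$. Since $\sigma b+\mathcal W=\sigma r+\mathcal W$, a point of $\mathcal P$ satisfies

$$\operatorname{dist}(x',\sigma b+\mathcal W)^2=\rho^2|\beta'+\omega|^2+\|u'\|^2 .$$

For $y=\hat x_k-\bar\sigma r=x_k-\rho^2g+\bar\omega r$ we have

$$\|x'-y\|^2\le\rho^2\left(4\lambda\operatorname{Re}\beta'+|\beta'-\bar\omega|^2\right)+\|u'\|^2 .$$

As $|\beta'+\omega|^2-|\beta'-\bar\omega|^2=4\operatorname{Re}\beta'\operatorname{Re}\omega$, the condition $\operatorname{Re}\omega\ge\lambda$ is sufficient.

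Now let $y=x_k-\rho^2g+cr+\rho z$, with $z\perp r$, satisfy (3.6). Let $w$ be a unit eigenvector of $S_0$ for $\lambda$. For $t\ge0$, take $\xi=\pm\sqrt t\,w$, $\beta'=t-i\operatorname{Im}\omega$, and $u'=0$. Averaging the squared inequalities over the two signs gives

$$4t\lambda+\|z\|^2+(t-\operatorname{Re}c)^2+(\operatorname{Im}c+\operatorname{Im}\omega)^2\le(t+\operatorname{Re}\omega)^2 .$$

At $t=0$ we get $|\operatorname{Re}c|\le|\operatorname{Re}\omega|$. Letting $t\to\infty$, we get $2\lambda\le\operatorname{Re}c+\operatorname{Re}\omega$. Since $\lambda>0$, these inequalities force $\operatorname{Re}\omega\ge\lambda$. If $\operatorname{Re}\omega=\lambda$, then $\operatorname{Re}c=\lambda$, and the case $t=0$ yields $z=0$ and $c=\bar\omega$. ∎

The value $\sigma=0$ is always admissible because $\lambda\le\operatorname{tr}S_0=\operatorname{Re}\tau$. When $S_0$ has rank one, $\hat x_k$ is the only vector for which (1.2) can be guaranteed.

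For real data, the extreme choice $\sigma=\tau-\lambda$ gives a variant that costs one eigenvalue computation of order $k$. For any $\lambda\ge0$, the first part of the proof and (3.3) show that $\check x_k=x_k+\lambda r-\rho^2g$ satisfies

$$\|x-\check x_k\|\le\left(\rho^2(\beta+\lambda)^2+\|u\|^2\right)^{1/2}\le\min\{\delta_k,\ \|x-x_k\|+\lambda\rho_k\}.$$

## 4. Error properties of the Q-OR iterates.

We now turn to the uncorrected iterates. In this section $A$ and $b$ are real. Example 2 below shows that $\|x-x_k\|/\delta_k$ is unbounded over the accretive matrices. One sign condition removes the difficulty. Let

$$\delta_k^+=\min\{\|x-Aq(A)b\| : \deg q<k,\ q(0)\ge0\}.$$

This is the distance from $x$ to the half-space $\{w\in\mathcal W: g^Tw\ge0\}$, which contains $A^2\mathcal K_{k-1}$. Thus

$$(\delta_k^+)^2=\delta_k^2+\Delta^2,\qquad \Delta=\max\{0,-g^Tx\}/\|g\|. \tag{4.1}$$

The following lemma uses the standard argument that locates the harmonic Ritz values.

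**LEMMA 4.1.** *Let $A$ be accretive and $1\le k\le d$. Write $x_k=q(A)b$ with $\deg q<k$. Then $q(0)\ge0$ and $q'(0)\le0$.*

*Proof.* Let $\zeta$ be a root of $p(t)=1-tq(t)$. Write $p(t)=(1-t/\zeta)s(t)$ and $y=s(A)b$, which is nonzero because $\deg s<d$. The vector $r_k=y-Ay/\zeta$ is orthogonal to $Ay$. Hence $1/\zeta=(Ay)^*y/\|Ay\|^2$ has a nonnegative real part. Grouping conjugate roots, we see that

$$p(-t)=1+q(0)t-q'(0)t^2+\cdots$$

is a product of linear and quadratic factors with nonnegative coefficients. ∎

**THEOREM 4.2.** *Let $A$ be real, nonsingular, and accretive, and let $b$ be real. For every $k\ge1$, the GMRES iterate satisfies*

$$\|x-x_k\|\le\left(\delta_k^2+(\delta_k^+)^2\right)^{1/2}\le\sqrt2\,\delta_k^+. \tag{4.2}$$

*If the field of values of $A$ lies in the sector $|\arg z|\le\theta$ with $\theta<\pi/2$, then also*

$$\|x-x_k\|\le C_\theta\,\delta_k,\qquad C_\theta=\begin{cases}1,&\theta\le\pi/4,\\ 1/\sin2\theta,&\theta>\pi/4.\end{cases} \tag{4.3}$$

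*Proof.* Assume $k<d$ and let $e=x-x_k$. By Lemma 3.2, $\tau\ge0$, $\beta\ge0$, and

$$\|e\|^2=\|Qe\|^2+\rho^2\beta^2+\|u\|^2,\qquad \delta_k^2=\rho^2(\tau+\beta)^2+\|u\|^2. \tag{4.4}$$

Relations (3.2) and (3.3) give $\|Qe+\rho^2g\|^2\le4\rho^2\tau\beta$. Lemmas 2.1 and 4.1 give $g^Tx_k=q'(0)+\tau^2\le\tau^2$, so that $-g^Te\le\tau^2+\|g\|\Delta$. Consequently,

$$\begin{aligned}\|Qe\|^2&=\|Qe+\rho^2g\|^2-2\rho^2g^Te-\rho^4\|g\|^2\\ &\le4\rho^2\tau\beta+2\rho^2\tau^2+2\rho^2\|g\|\Delta-\rho^4\|g\|^2\\ &\le4\rho^2\tau\beta+2\rho^2\tau^2+\Delta^2 .\end{aligned}$$

By (4.4), $\|e\|^2\le2\rho^2(\tau+\beta)^2+\Delta^2+\|u\|^2$. With (4.1), this proves (4.2).

Under the sector condition, the field of values of $B$ lies in the same sector. If $S$ is definite, then $B=S^{1/2}(I+N)S^{1/2}$ with $N$ skew-symmetric and $\|N\|\le\tan\theta$. Hence

$$|w^TBr|^2\le\sec^2\theta\,(w^TSw)(r^TSr),\qquad w\in\mathcal K .$$

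In the semi-definite case, the same inequality follows by applying it to $B+\varepsilon I$ and letting $\varepsilon\to0$. Since $Qe=QBr$, we obtain $\|Qe\|^2\le\rho^2\tau\beta\sec^2\theta$.

By (4.4), it remains to show that $\tau\beta\sec^2\theta+\beta^2\le C_\theta^2(\tau+\beta)^2$. This is clear when $\sec^2\theta\le2$. Otherwise, by homogeneity, we may take $\tau+\beta=1$. The left-hand side is then

$$\beta\sec^2\theta-\beta^2\tan^2\theta\le\frac{\sec^4\theta}{4\tan^2\theta}=\frac1{\sin^22\theta}.\qquad ∎$$

**COROLLARY 4.3.** *For a real nonsingular accretive matrix and real $b$,*

$$\|x-x_{2m-1}\|\le2\sqrt2\,\psi_m(A)\,\|x\|,\qquad m\ge1 .$$

*Proof.* In (3.5) we can take for $q_1$ and $q_2$ the GMRES solution polynomials for the right-hand sides $x$ and $y_1$. We take them at step $m$, or at termination if it comes earlier, with $q_2=0$ if $y_1=0$. By Lemma 4.1, $q_1(0)q_2(0)\ge0$. Hence $\delta_{2m-1}^+\le2\psi_m\|x\|$, and (4.2) applies. ∎

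In the other direction, $x-x_m=p(A)x$ with $\deg p\le m$ and $p(0)=1$. The worst-case relative error at step $m$ is therefore at least $\psi_m(A)$. So, for a real accretive matrix, the worst-case error and residual curves of GMRES bound each other up to a factor $2\sqrt2$ in size and a factor two in the iteration number.

For any other Krylov iterate, the loss in the error is controlled by the loss in the residual.

**THEOREM 4.4.** *Let $A$ be real, nonsingular, and accretive, let $b$ be real, and let $1\le k<d$. Every $y\in\mathcal K_k$ satisfies*

$$\|x-y\|\le\frac3{\sqrt2}\,\frac{\|b-Ay\|}{\rho_k}\,\delta_k^+ .$$

*Proof.* We have $\|B\|_F^2=2\|S\|_F^2-\operatorname{tr}B^2$ and $\|S\|_F\le\operatorname{tr}S=\alpha$. By Lemmas 2.1 and 3.1, $\operatorname{tr}B^2=\alpha^2+2g^Tx-2\tau\alpha$. As $0\le\tau\le\alpha$, it follows that

$$\|B\|_F^2\le3\alpha^2+2\|g\|\Delta .$$

Let $F=\rho\|B\|_F$. Since $\rho^2\|g\|=\|QB^Tr\|\le F$,

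$$F^2\le3\rho^2\alpha^2+2F\Delta\le3\rho^2\alpha^2+\tfrac13F^2+3\Delta^2 .$$

Thus $F^2\le\frac92(\rho^2\alpha^2+\Delta^2)$. The residual $z=b-Ay$ lies in $\mathcal K$ and satisfies $\|z\|\ge\rho$. Moreover $x-y=Bz+u$. Therefore

$$\|x-y\|^2\le\frac{\|z\|^2}{\rho^2}\left(F^2+\|u\|^2\right)\le\frac92\,\frac{\|z\|^2}{\rho^2}\,(\delta_k^+)^2 .\qquad ∎$$

For a Q-OR method with an arbitrary basis, the ratio of residual norms in this theorem is $1/(\rho_k|\nu_{1,k+1}|)$. For the FOM iterate with the smallest residual among steps $0,\dots,k$, it is at most $\sqrt{k+1}$; see [2].

Theorem 4.4 also reaches real matrices that are not accretive, through the Lyapunov inner products used in [8] for residual bounds. Suppose that $M$ is symmetric positive definite and $MA+A^TM$ is positive semi-definite. Such an $M$ exists whenever the eigenvalues of $A$ have positive real parts. We apply the theorem to $M^{1/2}AM^{-1/2}$, $M^{1/2}b$, and $y=M^{1/2}x_k$. The ratio of residual norms is at most $\kappa(M)^{1/2}$, and returning to the Euclidean norm costs the same factor. Hence standard GMRES satisfies

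$$\|x-x_k\|\le\frac3{\sqrt2}\,\kappa(M)\,\delta_k^+ .$$

## 5. Implementation of the correction.

Let the basis be generated by $v_1=b/\|b\|$ and $Av_j=\sum_{i=1}^{j+1}h_{i,j}v_i$. We have $c_0(Av_j)=0$ and $c_1(Av_j)=c_0(v_j)$. Starting from $\nu_{1,1}=1/\|b\|$ and $\nu_{2,1}=0$, this gives

$$\nu_{1,j+1}=-\frac1{h_{j+1,j}}\sum_{i=1}^j\nu_{1,i}h_{i,j},\qquad \nu_{2,j+1}=\frac1{h_{j+1,j}}\Big(\nu_{1,j}-\sum_{i=1}^j\nu_{2,i}h_{i,j}\Big). \tag{5.1}$$

The first recurrence is [17, Lemma 3.5].

For the Arnoldi basis, $V^*V=I$ and $\rho^{-2}=\|g_0\|^2=\sum_j|\nu_{1,j}|^2$. By (2.1),

$$\hat x_k=x_k-\frac{\sum_{j=1}^{k+1}\bar\nu_{2,j}\,v_j}{\sum_{j=1}^{k+1}|\nu_{1,j}|^2}. \tag{5.2}$$

The optimal Q-OR basis requires $\rho_0>\dots>\rho_k$. For this basis $(V^*V)^{-1}$ is tridiagonal [17, Lemma 4.4], and the correction is again explicit. With $\tau_j=c_0(x_j)=-c_1(r_j)$ we have

$$r_j=\frac{v_{j+1}}{\nu_{1,j+1}},\qquad\rho_j=\frac1{|\nu_{1,j+1}|},\qquad \tau_j=-\frac{\nu_{2,j+1}}{\nu_{1,j+1}} .$$

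The vectors $r_{j-1}-r_j$, $j=1,\dots,k$, form an orthogonal basis of $\mathcal W$. Their squared norms are $\rho_{j-1}^2-\rho_j^2$, and $g^*(r_{j-1}-r_j)=\tau_j-\tau_{j-1}$. Expanding $g$ in this basis, we obtain

$$\hat x_k=x_k+\bar\tau_kr_k-\rho_k^2\sum_{j=1}^k\frac{\bar\tau_j-\bar\tau_{j-1}}{\rho_{j-1}^2-\rho_j^2}\,(r_{j-1}-r_j). \tag{5.3}$$

**ALGORITHM 1.**

Set $v_1=b/\|b\|$, $\nu_{1,1}=1/\|b\|$, and $\nu_{2,1}=0$.

For $k=1,2,\dots$

1. compute $h_{1:k+1,k}$ and $v_{k+1}$ by the Arnoldi process or, for real data without stagnation, by [17, Algorithm 1],
2. if $h_{k+1,k}=0$, return $x_k$,
3. compute $\nu_{1,k+1}$ and $\nu_{2,k+1}$ from (5.1),
4. when an iterate is wanted, compute the coordinates of $x_k$ in the basis, add those of the correction in (5.2) or (5.3), and form $\hat x_k$.

End For $k$.

The additional work is $O(k)$ scalar operations at step $k$, and one more term in the final combination of basis vectors.

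## 6. Examples.

The first two examples concern the constants. The other three show what cannot be improved in the statements.

**Example 1.** Let

$$A=\begin{bmatrix}4&17\\-5&9\end{bmatrix},\qquad b=\begin{bmatrix}9\\5\end{bmatrix}.$$

The symmetric part of $A$ is positive semi-definite, and $Ab=(121,0)^T$. We find

$$x=\frac1{121}\begin{bmatrix}-4\\65\end{bmatrix},\qquad x_1=\frac1{121}\begin{bmatrix}81\\45\end{bmatrix},\qquad \hat x_1=\frac1{121}\begin{bmatrix}56\\90\end{bmatrix}.$$

Here $\|x-\hat x_1\|=65/121=\delta_1$, so Theorem 3.3 holds with equality. For GMRES, $\|x-x_1\|=\sqrt{7625}/121$, while $\delta_1^+=\|x\|=\sqrt{4241}/121$. GMRES thus increases the error by a factor larger than $4/3$. In particular, $\sqrt2$ cannot be replaced by $4/3$ in (4.2).

**Example 2.** Let $\pi/4<\theta<\pi/2$, $s=1/(2\sin^2\theta)$, and $t=1-s$. Define

$$A^{-1}=\begin{bmatrix}t&\sqrt{st}\,\sec\theta\\ \sqrt{st}\,\sec\theta\cos2\theta&s\end{bmatrix},\qquad b=A^{-1}e_1 .$$

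The symmetric part of $A^{-1}$ is positive definite with determinant $st\sin^2\theta$. The off-diagonal entries of its skew-symmetric part are $\pm\sqrt{st}\,\sin\theta\tan\theta$. Hence the fields of values of $A^{-1}$ and $A$ lie in $|\arg z|\le\theta$.

For $k=1$ we have $r=\pm\rho e_2$ and $\alpha=\operatorname{tr}A^{-1}=1$. Therefore $\delta_1=\rho$ and

$$\|x-x_1\|=\rho\,(st\sec^2\theta+s^2)^{1/2}=\delta_1/\sin2\theta .$$

So (4.3) is attained. As $\theta\to\pi/2$, the ratio of the GMRES error to the bound for the corrected iterate tends to infinity.

**Example 3.** Some hypothesis on $A$ is needed, whatever the method. Take $0\ne w\in\mathcal W$ and let $A_t^{-1}=A^{-1}+t\,wg_0^*$. This matrix is nonsingular for all but at most one $t$, and it equals $A^{-1}$ on $\mathcal W$. Hence the vectors $A_t^jb$, $j\le k$, do not depend on $t$. The solution is $x+tw$, whose distance to $\mathcal W$ is $\delta_k$ for all $t$. No single vector is within $C\delta_k$ of all these solutions, for any constant $C$.

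**Example 4.** The space $A\mathcal K_k$ cannot be replaced by $\mathcal K_{k+1}$, or even by $\mathcal K_2$, for symmetric positive definite matrices. Fix $k\ge1$ and $\eta>0$. Let

$$A_0=\operatorname{diag}(0,1+\eta,\dots,1+k\eta),\qquad b=(1,\dots,1)^T .$$

Let $z$ be a real unit vector orthogonal to $\mathcal K_k(A_0,b)$. Its first component $z_1$ is nonzero, because a Vandermonde matrix with $k$ distinct nodes is nonsingular. For $t>0$, the matrix $A_t=A_0+tzz^T$ is therefore positive definite, and $A_t^jb=A_0^jb$ for $j\le k$.

The first equation of $A_tx(t)=b$ reads $tz_1z^Tx(t)=1$. The other equations then determine the last $k$ components of $x(t)$ independently of $t$. Thus $x(t)=x^\circ+e_1/(tz_1^2)$ for a fixed vector $x^\circ$. Since $\|e_1-(b-A_0b)\|\le\eta k^{3/2}$, every fixed vector $y$ satisfies

$$\limsup_{t\to0}\frac{\operatorname{dist}(x(t),\mathcal K_2)}{\|x(t)-y\|}\le\eta k^{3/2}.$$

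As $\eta$ is arbitrary, no method that sees only $b,Ab,\dots,A^kb$ can guarantee an error of at most $C\operatorname{dist}(x,\mathcal K_2)$, even if $C$ depends on $k$.

**Example 5.** The index $2m-1$ in Corollary 4.3 cannot be lowered. For $m=1$ it is enough to take $A=I$. For fixed $m\ge2$ and $\eta\to0$, let $\varepsilon=\eta^{m-5/4}$ and

$$A=\operatorname{diag}(\varepsilon,1,1+\eta,\dots,1+(2m-2)\eta),\qquad x=(1,\eta^{1/4},\dots,\eta^{1/4})^T .$$

The polynomial $(1-t/\varepsilon)(1-t)^{m-1}$ shows that $\psi_m(A)=O(\eta^{1/4})$.

Let $1\le k\le2m-2$, and let $p(t)=\sum_{j=0}^k\gamma_j(t-1)^j$ be the GMRES residual polynomial. Comparison with $(1-t)^k$ gives $\rho_k=O(\varepsilon+\eta^{k+1/4})$. Hence $p(1+\ell\eta)=O(\varepsilon\eta^{-1/4}+\eta^k)$ for $\ell=0,\dots,k$. Inverting a fixed Vandermonde matrix, we obtain the same bound for each $\gamma_j\eta^j$. Thus

$$\gamma_j=O(1+\varepsilon\eta^{3/4-k})$$

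for $j<k$, and also for $j=k$ because $p(0)=1$. It follows that

$$|p(\varepsilon)-1|=O(\varepsilon+\varepsilon^2\eta^{3/4-k})=O(\eta^{1/4}).$$

Since $\|x-x_k\|\ge|p(\varepsilon)|$ and $\|x\|\to1$, the relative error is at least $1-o(1)$ at every step $k\le2m-2$, although $\psi_m(A)\to0$.

## 7. Conclusion.

The first row of $U^{-1}$ leads to the Q-OR method that is optimal for the residual. For accretive matrices, the second row yields a correction that reaches the error bound of SYMMLQ without symmetry and without the transpose. For real accretive matrices, the same trace identities bound the GMRES error with constants that do not involve the condition number.

We do not claim that $\hat x_k$ is always more accurate than $x_k$. By (4.3), real GMRES already satisfies the bound (1.2) when the field of values lies in a sector of half-angle $\pi/4$, so the correction matters most when the skew-symmetric part dominates. The behavior of the recurrences (5.1) in floating point arithmetic has not been analyzed here.
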